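\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\dcx}{\le_{\mathrm{dcx}}}
\newcommand{\be}{\mathrm{beta}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}
\title{\textbf{On the Convex Ordering of Approximations of the Beta Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite approximation of the beta process due to Paisley \& Carin (2009) has the correct mean. We show that its total mass increases in convex order to that of the beta process, under the prior and under every posterior. The row sums of the feature matrix increase in directionally convex order. Both facts follow from an extension of Hoeffding's theorem on independent trials to beta variables and P\'olya urns. We also determine exactly when a beta law lies below a sum of independent beta variables, and deduce that the beta process is the almost sure limit of a martingale of discrete beta processes. The largest stop-loss error of the approximation is found up to absolute constants. For the urn approximation of the three-parameter beta process, the ordering holds if and only if the discount is not positive.
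\end{abstract}

\section{Introduction}

Hjort (1990) obtained the beta process as a weak limit of sums of independent beta variables, and Thibaux \& Jordan (2007) identified it as the mixing measure of the Indian buffet process. In computation, a process $B\sim BP(c,B_0)$ with mass $\gamma=B_0(\R)$ is often replaced by the approximation of Paisley \& Carin (2009),
\begin{equation}
B_n=\sum_{i=1}^n p_{i,n}\delta_{\omega_i},\qquad p_{i,n}\sim \be\Big(\frac{c\gamma}{n},\,c\Big(1-\frac{\gamma}{n}\Big)\Big),\qquad \omega_i\sim B_0/\gamma, \label{PC}
\end{equation}
where $n>\gamma$ and all variables are independent. Al Labadi \& Zarepour (2014) proved that $B_n$ converges to $B$ in distribution, gave an almost surely convergent version, and compared five algorithms by their errors in mean and standard deviation. General finite approximations were later developed by Lee et al.\ (2019) and Nguyen et al.\ (2020), and the latter bound the total variation error of the resulting feature models. Truncation errors are studied in Campbell et al.\ (2019).

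These results concern the size of the error. We ask whether it has a sign. The parameters in (\ref{PC}) give $E[B_n(\R)]=\gamma$ for every $n$, so it is conceivable that $B_n(\R)$ is a conditional expectation of $B(\R)$, and that its almost sure convergence can be realized as martingale convergence. Our first goal is to prove this. More generally, Theorem \ref{main} shows that a sum of independent beta variables with a common concentration increases in convex order when their means are made more equal, and that the row sums of the feature matrix obey a multivariate version of the same inequality. It follows that, for every observed feature matrix, the finite model has the correct posterior mean of the total mass and understates its dispersion.

The closest earlier results are of two kinds. For a feature matrix with one row, our inequality is the theorem of Hoeffding (1956) on independent trials, in the majorization form of Karlin \& Novikoff (1963) and Gleser (1975). For beta variables, it was known for the test functions $x^m$ and $e^{zx}$ in the language of special functions. These cases are contained in the Tur\'an type inequalities for the Kummer function of Barnard et al.\ (2009) and Karp \& Sitnik (2010, Theorem 4). Inequalities for moments do not yield a martingale, which requires all convex functions. In other directions, Letac \& Piccioni (2018) and Ben-Hamou et al.\ (2018) order a single Dirichlet mean or P\'olya urn by its concentration, Perrault et al.\ (2024) compare moments of sums of Dirichlet means with a common base measure, and Komisarski \& Rajba (2018) compare convolutions with mixtures of convolutions.

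Our second goal is a martingale construction of the whole process. Here the concentration may depend on the location, as it does in survival analysis, so we need beta variables with unrelated parameters. Theorem \ref{iff} shows that a $\be(a,b)$ variable lies below a sum of independent $\be(a_i,b_i)$ variables in convex order if and only if the means agree and $a\ge\sum a_i$.

Section 2 fixes notation and collects the identities that we use. Section 3 proves the ordering, and Section 4 gives the martingale construction. Section 5 determines the size of the error and examines other approximations. Section 6 concludes. The stochastic orders are defined in Appendix A.

\section{The Beta Process and Sums of Beta Variables}

Let $B_0$ be a continuous measure on $\R$ with mass $\gamma\in(0,\infty)$, and let $c>0$. The beta process $B\sim BP(c,B_0)$ is the completely random measure with L\'evy measure
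\begin{equation}
c\,s^{-1}(1-s)^{c-1}\,ds\,B_0(d\omega),\qquad 0<s<1. \label{levy}
\end{equation}
Throughout, $V\sim\be(1,c)$ and $U,U'$ are uniform on $(0,1)$. They are independent of each other and of all other variables. Let $T_r$ denote the total mass of a beta process with mass parameter $r\ge0$. Then
\begin{equation}
E[e^{zT_r}]=e^{r\psi_c(z)},\qquad \psi_c(z)=E\Big[\frac{e^{zV}-1}{V}\Big]=zE[e^{zUV}]. \label{psi}
\end{equation}
We call $a+b$ the \emph{concentration} of the $\be(a,b)$ law. For $0<t<1$ let $X_t\sim\be(ct,c(1-t))$, and put $X_0=0$, $X_1=1$. Thus
\begin{equation}
E[X_t]=E[T_t]=t,\qquad \Var[X_t]=\frac{t(1-t)}{c+1},\qquad \Var[T_r]=\frac{r}{c+1}. \label{var}
\end{equation}
Whenever variables $X_t$ and $T_r$ are added, the summands are independent.

For $\bt\in[0,1]^n$ put $S(\bt)=X_{t_1}+\cdots+X_{t_n}$. Fix $N\ge1$ and form an $N\times n$ feature matrix whose entries, given these summands, are independent and $\mathrm{Bernoulli}(X_{t_i})$ in column $i$. Each column is then a sequence of $N$ draws from a P\'olya urn. Let $R(\bt)\in\mathbb{Z}_+^N$ be the vector of row sums, which counts the features of each object. Let $I_\gamma$ be the corresponding vector when the column probabilities are the atom sizes of $B$. It counts the dishes of each of the first $N$ customers of the Indian buffet process. Model (\ref{PC}) is the case $\bt=(\gamma/n,\ldots,\gamma/n)$.

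Part (a) of the next lemma is standard. Part (b) is an infinitesimal form of the stick-breaking identity of Sethuraman (1994).

\begin{lemma}\label{ids}
(a) For bounded measurable $f$,
\begin{gather*}
E[X_tf(X_t)]=tE[f(X_t+V(1-X_t))],\\
E[(1-X_t)f(X_t)]=(1-t)E[f((1-V)X_t)],\\
E[T_rf(T_r)]=rE[f(T_r+V)].
\end{gather*}
(b) For $f\in C^1[0,1]$ and $0\le t\le1$,
$$\frac{d}{dt}E[f(X_t)]=E\left[\frac{f((1-V)X_t+V)-f((1-V)X_t)}{V}\right]=E[f'((1-V)X_t+UV)].$$
\end{lemma}

\begin{proof}
(a) The product of independent $\be(a,b)$ and $\be(a+b,1)$ variables is $\be(a,b+1)$. This gives the second identity, and applying it to $1-X_t$ gives the first. The third follows from $\psi_c'(z)=E[e^{zV}]$.

(b) Write $(a)_m$ for the rising factorial. We have $E[X_t^m]=(ct)_m/(c)_m$ and, for $1\le k\le m$, $E[V^{k-1}(1-V)^{m-k}]=c(k-1)!\,(c)_{m-k}/(c)_m$. For $f(x)=x^m$ the middle expression is therefore
$$\frac{c}{(c)_m}\sum_{k=1}^m\binom mk(k-1)!\,(ct)_{m-k}.$$
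Comparing coefficients in $\partial_a(1-x)^{-a}=-\log(1-x)\,(1-x)^{-a}$ shows that the sum is the derivative of $(a)_m$ at $a=ct$. This proves the first equality for polynomials, and the second is integration over $U$. Approximation in the $C^1$ norm gives the general case.
\end{proof}

\section{Convex Ordering of the Finite Dimensional Approximation}

In this section we compare feature models that have the same expected total mass.

\begin{theorem}\label{main}
Let $\bt,\bs\in[0,1]^n$ have coordinate sum $\gamma$, and suppose that $\bt$ majorizes $\bs$. Then, for every $c>0$ and $N\ge1$,
$$S(\bt)\cx S(\bs)\cx T_\gamma\qquad\text{and}\qquad R(\bt)\dcx R(\bs)\dcx I_\gamma.$$
\end{theorem}

\begin{proof}
We first give a criterion for two columns, then verify it for each order, and finally pass to the limit.

\medskip\noindent\textbf{Part I:} Let $\Phi(x,y)$ be a symmetric polynomial, and put
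$$J_v(x,y)=\Phi((1-v)x+v,\,y)-\Phi((1-v)x,\,y).$$
Suppose that
\begin{equation}
J_v(x,y)\ge J_v(y,x)\qquad\text{for }0\le x\le y\le 1,\ 0<v<1. \label{crit}
\end{equation}
We claim that $g(s,t)=E[\Phi(X_s,X'_t)]$, where the prime denotes an independent copy, does not decrease when $s$ and $t$ move toward each other with $s+t$ fixed.

Let $\Lambda(x,y)=E[(J_V(x,y)-J_V(y,x))/V]$. This function is antisymmetric, and it is nonnegative for $x\le y$. Let $f_t$ be the density of $X_t$. For $0<s<t<1$, Lemma \ref{ids}(b) and the symmetry of $\Phi$ give
\begin{equation}
(\partial_s-\partial_t)g(s,t)=E[\Lambda(X_s,X'_t)]=\iint_{x<y}\Lambda(x,y)\big[f_s(x)f_t(y)-f_s(y)f_t(x)\big]\,dx\,dy. \label{sym}
\end{equation}
The bracket is nonnegative because $f_t(x)/f_s(x)$ is proportional to the increasing function $(x/(1-x))^{c(t-s)}$. (This symmetrization is the bivariate characterization of the likelihood ratio order; see Shanthikumar \& Yao, 1991.) The claim follows, and it extends to the closed square because $g$ is a polynomial.

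\medskip\noindent\textbf{Part II:} Let $\Phi(x,y)=\phi(x+y)$, where $\phi$ is a polynomial that is convex on $[0,2]$. Then $J_v(x,y)=\phi(w+v)-\phi(w)$ with $w=x+y-vx$. If $x\le y$, exchanging $x$ and $y$ does not increase $w$, so (\ref{crit}) holds. Every continuous convex function on $[0,2]$ is a uniform limit of its Bernstein polynomials, which are convex. Hence $X_s+X'_t$ increases in convex order as $s$ and $t$ move together.

\medskip\noindent\textbf{Part III:} Let $\phi$ be directionally convex on $\mathbb{Z}_+^N$. Let $\xi,\eta,\zeta\in\{0,1\}^N$ be independent, with i.i.d.\ Bernoulli coordinates of means $x,y,v$, respectively. The function $\Phi(x,y)=E[\phi(\xi+\eta)]$ is a symmetric polynomial, and $g(s,t)=E[\phi(R(s,t))]$. With products taken coordinatewise, $(1-\zeta)\xi$ and $(1-\zeta)\xi+\zeta$ have i.i.d.\ Bernoulli coordinates of means $(1-v)x$ and $(1-v)x+v$. Therefore
$$J_v(x,y)=E[\phi(W+\zeta)-\phi(W)],\qquad W=(1-\zeta)(\xi+\eta)+\zeta\eta.$$
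Given $\zeta$, the coordinates of $W$ are independent. If $\zeta_j=0$, the law of $W_j$ is symmetric in $x$ and $y$. If $\zeta_j=1$, it is $\mathrm{Bernoulli}(y)$. So for $x\le y$, exchanging $x$ and $y$ makes $W$ stochastically smaller given $\zeta$. Since $w\mapsto\phi(w+\zeta)-\phi(w)$ is nondecreasing, (\ref{crit}) holds.

Both orders are preserved when independent columns are added, and $\bs$ is reached from $\bt$ by permutations and finitely many moves of the kind in Part I. This proves $S(\bt)\cx S(\bs)$ and $R(\bt)\dcx R(\bs)$.

\medskip\noindent\textbf{Part IV:} For $k\ge n$, the vector $\bs$ padded with zeros majorizes $\mathbf{e}_k=(\gamma/k,\ldots,\gamma/k)\in[0,1]^k$. If $f\in C^1[0,1]$ and $f(0)=1$, Lemma \ref{ids}(b) at $t=0$ gives
\begin{equation}
\big(E[f(X_{\gamma/k})]\big)^k\longrightarrow\exp\big\{\gamma E[(f(V)-1)/V]\big\}\qquad(k\to\infty). \label{lim}
\end{equation}
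Take $f(x)=e^{zx}$, and then $f(x)=\prod_{j=1}^N(1-x+xe^{z_j})$. By the exponential formula for Poisson processes, the moment generating functions of $S(\mathbf{e}_k)$ and $R(\mathbf{e}_k)$ converge everywhere to those of $T_\gamma$ and $I_\gamma$. Hence expectations of continuous functions of at most exponential growth converge. Letting $k\to\infty$ in the comparison of $\bs$ with $\mathbf{e}_k$ gives the remaining inequalities.
\end{proof}

Because Theorem \ref{main} allows unequal means, it also applies after conditioning on data.

\begin{corollary}\label{post}
Suppose that $m\ge0$ Bernoulli process draws have been observed. Let them show $K$ distinct features, with counts $m_1,\ldots,m_K$ and total count $M$. For $n>\gamma$ and $n\ge K$, let $S_n^*$ have the posterior law of $B_n(\R)$ under model (\ref{PC}). Let $T^*$ have the posterior law of $B(\R)$ under the beta process. Then
$$S_n^*\cx S_{n+1}^*\cx T^*,$$
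and the predictive laws of the next $N$ row sums are ordered in the same way by $\dcx$. On a suitable probability space, $(S_n^*)$ is a martingale that converges to $T^*$ almost surely and in $L^2$, and
\begin{equation}
E[(T^*-S_n^*)^2]=\Var[T^*]-\Var[S_n^*]=\frac{c\gamma(c\gamma+2M)}{n(c+m)^2(c+m+1)}. \label{gap}
\end{equation}
For the prior ($m=0$), this equals $\gamma^2/(n(c+1))$.
\end{corollary}

\begin{proof}
Arrange that $m_1\ge\cdots\ge m_K$, and put $m_i=0$ for $i>K$. Use the notation of Section 2 with concentration $c+m$. By conjugacy (Thibaux \& Jordan, 2007),
$$S_n^*\overset{d}{=}S(\bt_n),\quad t_{i,n}=\frac{m_i+c\gamma/n}{c+m},\qquad T^*\overset{d}{=}\sum_{i\le K}X_{m_i/(c+m)}+T_{c\gamma/(c+m)},$$
and the predictive row sums have the corresponding representations. For $j\le n$, the sum of the $j$ largest coordinates of $\bt_n$ is $(m_1+\cdots+m_j+jc\gamma/n)/(c+m)$. Thus $(\bt_n,0)$ majorizes $\bt_{n+1}$, and Theorem \ref{main} gives monotonicity in $n$. The first $K$ coordinates converge, and the argument of (\ref{lim}) applies to the other $n-K$. This identifies the limits and gives the comparisons with them. Strassen's theorem (Appendix A) provides a martingale with the laws of the $S_n^*$ as marginals. It is bounded in $L^2$, so it converges almost surely and in $L^2$. Finally, (\ref{gap}) follows from orthogonality of martingale increments and (\ref{var}).
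\end{proof}

\section{A Martingale Construction of the Beta Process}

Corollary \ref{post} does not extend from $B_n(\R)$ to $B_n(A)$ when $0<B_0(A)<\gamma$. The locations in (\ref{PC}) can all miss $A$, so $B_n(A)$ has an atom at zero, while $B(A)$ has none. The test function $e^{-zx}$ with $z$ large then rules out $B_n(A)\cx B(A)$. The reverse inequality fails because $B_n(A)$ is bounded and $B(A)$ is not. To obtain a martingale of measures, we place one atom in each cell of a partition, as in Hjort (1990). The next theorem says when a cell can be split.

\begin{theorem}\label{iff}
Let $Y_i\sim\be(a_i,b_i)$, $1\le i\le n$, be independent, and let $Y\sim\be(a,b)$, where all parameters are positive. Then $Y\cx Y_1+\cdots+Y_n$ if and only if
$$\frac{a}{a+b}=\sum_{i=1}^n\frac{a_i}{a_i+b_i}\qquad\text{and}\qquad a\ge\sum_{i=1}^n a_i.$$
\end{theorem}

\begin{proof}
Put $S=\sum Y_i$, $c=a+b$, $t=a/c$, $c_i=a_i+b_i$ and $t_i=a_i/c_i$.

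\medskip\noindent\textbf{Part I:} Suppose that $Y\cx S$. Then the means agree. Moreover,
\begin{equation}
E[e^{-zY}]\sim\frac{\Gamma(a+b)}{\Gamma(b)}\,z^{-a}\qquad(z\to\infty), \label{tail}
\end{equation}
and likewise for each $Y_i$. So $E[e^{-zY}]\le\prod_i E[e^{-zY_i}]$ forces $a\ge\sum a_i$.

\medskip\noindent\textbf{Part II:} Now assume the two conditions. We must show $E[(S-u)_+]\ge E[(Y-u)_+]$, which is clear unless $0<u<1$. Fix such a $u$ and put
$$\pi_+=E[(Y-u)_+],\qquad \pi_-=E[(u-Y)_+],\qquad h(x)=(x-u)_+-\pi_+.$$
Note that $h(x)=x-t-\pi_-$ for $x\ge u$. We construct a bounded nondecreasing function $f$ on $(0,\infty)$ such that
\begin{equation}
xf(x)-tE[f(x+V(1-x)_+)]=h(x),\qquad x>0. \label{stein}
\end{equation}

Let $p$ and $F$ be the density and distribution function of $Y$. For $0<x<1$ define
$$w(x)=\frac{x(1-x)p(x)}{c}=\int_0^x(t-y)p(y)\,dy,\qquad k(x)=\frac1{w(x)}\int_x^1h(y)p(y)\,dy.$$
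Up to normalization, $k$ solves the Stein equation of the beta law (Goldstein \& Reinert, 2013; D\"obler, 2015). Put $f=k-(1-x)k'/c$. The relation $(wk)'=-hp$ becomes
\begin{equation}
xf(x)-tk(x)=h(x), \label{fk}
\end{equation}
which shows that $f$ is continuous on $(0,1)$. Since $E[h(Y)]=0$, we have $wk=\pi_+F$ on $(0,u]$. On $[u,1)$ we have $wk=w-\pi_-(1-F)$. Substituting in (\ref{fk}), and changing variables by $y=rx$ and $y=1-r(1-x)$ respectively, we obtain
\begin{align*}
f(x)&=\frac{\pi_+\int_0^xyp(y)\,dy}{xw(x)}=c\pi_+\int_0^1\frac{r^a}{1-rx}\Big(\frac{1-rx}{1-x}\Big)^b\,dr, &&0<x\le u,\\
f(x)&=1-\frac{\pi_-\int_x^1yp(y)\,dy}{xw(x)}=1-\frac{c\pi_-}{x}\int_0^1r^{b-1}\Big(r+\frac{1-r}{x}\Big)^a\,dr, &&u\le x<1.
\end{align*}
Both expressions increase with $x$, and $f(1-)=1-\pi_-/(1-t)$. Extend $f$ by $f(x)=1-\pi_-/(x-t)$ for $x\ge1$. Then $f$ is nondecreasing with values in $[0,1]$, and (\ref{stein}) holds for $x\ge1$.

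For $x<1$, the definition of $f$ gives $((1-x)^ck)'=-c(1-x)^{c-1}f$, and $k$ is bounded by (\ref{fk}). Integrating from $x$ to $1$ yields
$$k(x)=\int_x^1\frac{c(1-y)^{c-1}}{(1-x)^c}f(y)\,dy=E[f(x+V(1-x))].$$
Together with (\ref{fk}), this proves (\ref{stein}).

\medskip\noindent\textbf{Part III:} Let $V_i\sim\be(1,c_i)$ be independent of $Y_1,\ldots,Y_n$. The two conditions say that $\sum t_i=t$ and $\sum t_ic_i\le tc$. By Jensen's inequality, for $0<v<1$,
\begin{equation}
\sum_i\frac{t_i}{t}P[V_i>v]=\sum_i\frac{t_i}{t}(1-v)^{c_i}\ge(1-v)^c=P[V>v]. \label{mix}
\end{equation}
We apply Lemma \ref{ids}(a) to each $Y_i$, then the bound $1-Y_i\ge(1-S)_+$, and then (\ref{mix}). Since $f$ is nondecreasing,
\begin{align*}
E[Sf(S)]&=\sum_it_iE[f(S+V_i(1-Y_i))]\\
&\ge\sum_it_iE[f(S+V_i(1-S)_+)]\ \ge\ tE[f(S+V(1-S)_+)].
\end{align*}
By (\ref{stein}), $E[h(S)]\ge0$, as required.
\end{proof}

For the rest of this section, replace $c$ in (\ref{levy}) by a positive Borel function $c(\omega)$ with $\int c\,dB_0<\infty$. When $B_0(A)>0$, let
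$$c_A=\frac1{B_0(A)}\int_Ac\,dB_0.$$
Let $\mathcal{P}_1,\mathcal{P}_2,\ldots$ be finite partitions of $\R$ into intervals of the form $(x,y]\cap\R$, each refining the previous one. Assume that their endpoints together are dense, and that $B_0(A)<1$ for all $A\in\mathcal{P}_1$.

\begin{theorem}\label{mart}
There is a probability space carrying $B\sim BP(c(\cdot),B_0)$ and a filtration $(\mathcal{F}_k)$ such that, for each $k$, the variables
$$p_A=E[B(A)\mid\mathcal{F}_k],\qquad A\in\mathcal{P}_k,$$
are independent, with $p_A\sim\be\big(c_AB_0(A),\,c_A(1-B_0(A))\big)$, or $p_A=0$ if $B_0(A)=0$. For any choice of points $\omega_A\in A$, the measures $\sum_{A\in\mathcal{P}_k}p_A\delta_{\omega_A}$ converge weakly to $B$ almost surely.

The concentrations $c_A$ are the smallest possible: if any conditional expectation of $B(A)$ has a beta law, then its concentration is at least $c_A$.
\end{theorem}

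\begin{proof}
We construct the $p_A$ first, and then identify their limit.

\medskip\noindent\textbf{Part I:} Start with independent $p_A$, $A\in\mathcal{P}_1$, having the stated laws. The mean $B_0(A)$ and the first parameter $\int_Ac\,dB_0$ are both additive in $A$. By Theorem \ref{iff}, the law assigned to a cell $A\in\mathcal{P}_k$ lies below that of the sum $\Sigma$ of independent variables with the laws assigned to its subcells in $\mathcal{P}_{k+1}$. Strassen's theorem gives a kernel that draws $\Sigma$ from $p_A$ with $E[\Sigma\mid p_A]=p_A$. Draw $\Sigma$ in this way, and then draw the subcell variables from their conditional law given that their sum is $\Sigma$. Use fresh independent randomization for every cell and level.

By induction, the variables of each level are independent and have the stated laws. Let $\mathcal{F}_k$ be generated by the first $k$ levels. For $A\in\mathcal{P}_k$,
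$$M_j(A)=\sum_{A'\in\mathcal{P}_j,\,A'\subset A}p_{A'},\qquad j\ge k,$$
is a martingale with variance at most $B_0(A)$. It converges almost surely and in $L^2$ to some $M(A)$, and $E[M(A)\mid\mathcal{F}_k]=p_A$.

\medskip\noindent\textbf{Part II:} Let $z\ge0$. Both $e^{-zx}$ and $z^2x^2/2-e^{-zx}$ are convex on $[0,\infty)$. For any constant concentration, $X_t\cx T_t$ and (\ref{var}) therefore give $0\le E[e^{-zT_t}]-E[e^{-zX_t}]\le z^2t^2/2$. Let $c_j(\omega)=c_{A'}$ for $\omega\in A'\in\mathcal{P}_j$, ignoring null cells. Multiplying over cells, we get
$$\Big|E[e^{-zM_j(A)}]-\exp\int_A\psi_{c_j(\omega)}(-z)\,B_0(d\omega)\Big|\le\frac{z^2}2\sum_{A'\in\mathcal{P}_j}B_0(A')^2.$$
The right side tends to zero, since $B_0$ is continuous and the endpoints are dense. The partitions generate the Borel sets, so $c_j\to c$ $B_0$-almost everywhere by martingale convergence. Also, $\psi_c(-z)$ is continuous in $c$ and bounded in absolute value by $z$. Hence $M(A)\overset{d}{=}B(A)$.

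The variables $M(A)$ are independent within each level and additive under refinement. So the countable family $(M(A))$ has the law of $(B(A))$. By the transfer theorem (Kallenberg, 2002, Theorem 6.10), an extension of the probability space carries a beta process $B$ with $B(A)=M(A)$ almost surely for all cells. Almost surely, the distribution functions of $\sum p_A\delta_{\omega_A}$ converge to that of $B$ at every endpoint, and the total masses converge. This gives weak convergence.

\medskip\noindent\textbf{Part III:} For each constant $c>0$, we have $-\psi_c(-z)\sim c\log z$ as $z\to\infty$. Fatou's lemma gives
\begin{equation}
\liminf_{z\to\infty}\frac{-\log E[e^{-zB(A)}]}{\log z}\ge\int_Ac\,dB_0. \label{fatou}
\end{equation}
If $Y\sim\be(a,b)$ is a conditional expectation of $B(A)$, then $E[e^{-zY}]\le E[e^{-zB(A)}]$. By (\ref{tail}) and (\ref{fatou}), $a\ge c_AB_0(A)$. Since $a=(a+b)B_0(A)$, we conclude that $a+b\ge c_A$.
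\end{proof}

\section{Size of the Error and Comparison with Other Approximations}

Let $c$ be constant again. For $\bt\in[0,1]^n$ with sum $\gamma>0$, define the \emph{stop-loss error}
$$H(x)=E[(T_\gamma-x)_+]-E[(S(\bt)-x)_+].$$
It is continuous, vanishes for $x\le0$, and is nonnegative by Theorem \ref{main}. It determines the other errors, since Taylor's formula gives
\begin{equation}
E[\phi(T_\gamma)]-E[\phi(S(\bt))]=\int\phi''(x)H(x)\,dx \label{taylor}
\end{equation}
whenever $\phi''$ is continuous and of at most exponential growth. The next result is an analogue for beta variables of the two-sided Poisson approximation bound of Barbour \& Hall (1984).

\begin{theorem}\label{size}
Let $\Delta=\sum t_i^2$, which equals $\gamma^2/n$ for model (\ref{PC}). For all $c$, $n$ and $\bt$,
$$\frac1{28}\,\frac{\Delta}{\sqrt{1+(c+1)\gamma}}\ \le\ \max_xH(x)\ \le\ 17\,\frac{\Delta}{\sqrt{1+(c+1)\gamma}}.$$
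\end{theorem}

\begin{proof}
Put $\kappa=(c+1)\gamma$, and discard any zero coordinates of $\bt$.

\medskip\noindent\textbf{Part I:} For $0\le u\le t_i$, let
$$Q_{i,u}=T_{t_1+\cdots+t_i-u}+\sum_{j>i}X_{t_j},\qquad L_{i,u}=Q_{i,u}+X_u.$$
In law, $L_{1,t_1}=S(\bt)$, $L_{i,0}=L_{i+1,t_{i+1}}$ and $L_{n,0}=T_\gamma$. Below, $X_u$ is the last summand of $L_{i,u}$. By (\ref{psi}) and Lemma \ref{ids}(b),
\begin{align*}
-\frac{d}{du}E[e^{zL_{i,u}}]&=zE\big[e^{z(L_{i,u}+UV)}-e^{z(L_{i,u}+UV-VX_u)}\big]\\
&=z^2E\big[VX_u\,e^{z(L_{i,u}+V(U-U'X_u))}\big].
\end{align*}
Integrate over $u$, sum over $i$, and compare with (\ref{taylor}) for $\phi(x)=e^{zx}$. By uniqueness of moment generating functions, for every Borel $g\ge0$,
\begin{equation}
\int g(x)H(x)\,dx=\sum_i\int_0^{t_i}E\big[VX_u\,g\big(L_{i,u}+V(U-U'X_u)\big)\big]\,du. \label{rep}
\end{equation}
Taking $g=1$ shows that $2(c+1)H/\Delta$ is a probability density.

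\medskip\noindent\textbf{Part II:} We prove the lower bound. After normalization, the weight $VX_u$ in (\ref{rep}) replaces $V$ by $V^*\sim\be(2,c)$. By Lemma \ref{ids}(a), it replaces $X_u$ by $X_u+V'(1-X_u)$, with an independent $V'\sim\be(1,c)$. So the density $2(c+1)H/\Delta$ is a mixture of laws of variables that differ from some $L_{i,u}$ by at most $V'+V^*$.

The $L^2$ norms of $L_{i,u}-\gamma$, $V'$ and $V^*$ are at most $\sqrt\kappa/(c+1)$, $\sqrt2/(c+1)$ and $\sqrt6/(c+1)$. Hence the variance of this density is at most
$$\frac{(\sqrt\kappa+\sqrt2+\sqrt6)^2}{(c+1)^2}\le\frac{16(1+\kappa)}{(c+1)^2}.$$
A density bounded by $C$ has variance at least $1/(12C^2)$. It follows that $\max H\ge\Delta/(8\sqrt{12}\sqrt{1+\kappa})$, and $8\sqrt{12}<28$.

\medskip\noindent\textbf{Part III:} We prove the upper bound. Let $q_{i,u}(v)=\sup_yP[y\le Q_{i,u}\le y+v]$. The density of $Q_{i,u}+vU$ is at most $q_{i,u}(v)/v$. Conditioning on $V$, $X_u$ and $U'$ in (\ref{rep}) gives
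\begin{equation}
\max H\le\sum_i\int_0^{t_i}u\,E[q_{i,u}(V)]\,du\le\frac\Delta2. \label{up}
\end{equation}
To improve this for large $\kappa$, we use the concentration inequality technique of Stein's method (see Chen et al., 2011). Fix $u<t_i$, and write $Q=Q_{i,u}=T_r+\sum_{j>i}X_{t_j}$ and $\sigma^2=\Var[Q]$. For bounded $f$, Lemma \ref{ids}(a) gives
\begin{align*}
E[(Q-E[Q])f(Q)]={}&rE[f(Q+V)-f(Q)]\\
&+\sum_{j>i}t_j(1-t_j)E[f(Q-VX_{t_j}+V)-f(Q-VX_{t_j})].
\end{align*}
The coefficients on the right add up to $(c+1)\sigma^2$, and each difference is an increment of $f$ over an interval of length $V$ that contains $Q$.

Let $d=4/(c+1)$. Take $f'$ to be the indicator of $[y-d,y+v+d]$, with $f$ vanishing at the midpoint. The left side is at most $\sigma(v/2+d)$. Each increment is nonnegative, and it equals $V$ when $y\le Q\le y+v$ and $V\le d$. Since $E[V;V\le d]\ge E[V]-E[V^2]/d\ge1/(2(c+1))$, the right side is at least $\frac12\sigma^2P[y\le Q\le y+v]$. Thus $q_{i,u}(v)\le(v+2d)/\sigma$, and
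$$E[q_{i,u}(V)]\le\frac9{(c+1)\sigma}.$$

Suppose that $\Delta\le\gamma/2$. The quantity $(c+1)\sigma^2=\gamma-u-\sum_{j>i}t_j^2$ is affine in $u$, at least $\gamma/2$ at $u=0$, and nonnegative at $u=t_i$. So it is at least $(\gamma/2)(1-u/t_i)$, and (\ref{up}) gives
$$\max H\le\frac{9\sqrt2}{\sqrt\kappa}\sum_i\int_0^{t_i}\frac{u\,du}{\sqrt{1-u/t_i}}=\frac{12\sqrt2\,\Delta}{\sqrt\kappa}.$$
If $\Delta>\gamma/2$, Jensen's inequality gives
$$H(x)\le E[(T_\gamma-x)_+]-(\gamma-x)_+\le\tfrac12E|T_\gamma-\gamma|\le\frac{\gamma}{2\sqrt\kappa}\le\frac\Delta{\sqrt\kappa}.$$
In both cases, combining with (\ref{up}) yields $(1+\kappa)(\max H)^2\le(\frac14+288)\Delta^2<(17\Delta)^2$.
\end{proof}

We now turn to the five algorithms compared by Al Labadi \& Zarepour (2014). Their own algorithm applies the beta quantile function to variables distributed as uniform order statistics. It therefore has the same law as (\ref{PC}), and our results apply to both. The algorithms of Damien et al.\ (1995), Lee \& Kim (2004) and Lee (2007) return the zero measure with positive probability, so none of their total masses lies below $T_\gamma$ in convex order.

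Among approximations with $n$ i.i.d.\ beta weights, (\ref{PC}) is extremal. If the total mass lies below $T_\gamma$, the weights must have mean $\gamma/n$ and, by (\ref{tail}) and (\ref{fatou}), concentration at least $c$. By Theorem \ref{iff} with one summand, the total mass then lies below $B_n(\R)$.

Finally, we consider a discount parameter $\alpha$. Let $(w_k)$ have the two-parameter Poisson--Dirichlet law, where either $0\le\alpha<1$ and $c>-\alpha$, or $\alpha<0$ and $c=\ell|\alpha|$ for an integer $\ell\ge2$. In the latter case $(w_k)$ is, up to order, symmetric Dirichlet with $\ell$ parameters equal to $|\alpha|$. In both cases a size-biased pick $\tilde w$ is $\be(1-\alpha,c+\alpha)$ (Pitman, 2006). With independent uniform variables $U_k$, put
$$X_t^\alpha=\sum_kw_k1\{U_k\le t\},\qquad S^\alpha(\bt)=\sum_iX^\alpha_{t_i},$$
where the summands of $S^\alpha(\bt)$ are independent. For $\alpha=0$ these are $X_t$ and $S(\bt)$. Let $T^\alpha_\gamma$ be the total mass of the three-parameter beta process (Teh \& G\"or\"ur, 2009), with L\'evy measure $\gamma s^{-1}P[\tilde w\in ds]$. Its approximation by such urns is studied by Roy (2014).

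\begin{theorem}
If $\alpha\le0$, then $S^\alpha(\bt)\cx S^\alpha(\bs)\cx T_\gamma^\alpha$ for all $\bt,\bs$ as in Theorem \ref{main}. If $\alpha>0$, then $S^\alpha(\bt)\cx T^\alpha_\gamma$ fails for every $n$ and every $\bt\in[0,1)^n$ with sum $\gamma>0$.
\end{theorem}

\begin{proof}
The case $\alpha=0$ is Theorem \ref{main}.

\medskip\noindent\textbf{Part I:} Let $\alpha<0$. Then $X^\alpha_t$ is a mixture of the $X_{j/\ell}$ with $\mathrm{binomial}(\ell,t)$ weights. For convex $\phi$ put $G(j,k)=E[\phi(X_{j/\ell}+X'_{k/\ell})]$, and let $D_1,D_2$ denote forward differences. For $0<s<t<1$, let $J\sim\mathrm{binomial}(\ell-1,s)$ and $K\sim\mathrm{binomial}(\ell-1,t)$ be independent. Differentiating the binomial weights gives
$$(\partial_s-\partial_t)E[\phi(S^\alpha(s,t))]=\ell E[G(J+1,K)-G(J,K+1)]+\ell(t-s)E[D_1D_2G(J,K)].$$
The function $G(j+1,k)-G(j,k+1)$ is antisymmetric, and it is nonnegative for $j\le k$ by Theorem \ref{main}. Binomial laws have a monotone likelihood ratio, so the first term is nonnegative as in (\ref{sym}). Also $D_1D_2G\ge0$, because $X_t$ is stochastically increasing in $t$ and $\phi(x+y)$ has nonnegative mixed differences. This proves $S^\alpha(\bt)\cx S^\alpha(\bs)$. As $t\to0$,
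$$E[e^{zX_t^\alpha}]=E\prod_k\big(1+t(e^{zw_k}-1)\big)=1+tE[(e^{z\tilde w}-1)/\tilde w]+O(t^2),$$
so the comparison with $T_\gamma^\alpha$ follows as in Part IV of the proof of Theorem \ref{main}.

\medskip\noindent\textbf{Part II:} Let $\alpha>0$ and $t<1$. The size-biased pick is omitted from $X_t^\alpha$ with probability $1-t$, independently of its size. Hence, for some $C>0$ and all large $z$,
$$P[X_t^\alpha\le1/z]\ge(1-t)P[\tilde w\ge1-1/z]\ge Cz^{-(c+\alpha)}.$$
So $E[e^{-zS^\alpha(\bt)}]$ decays at most polynomially in $z$. The L\'evy density of $T^\alpha_\gamma$ is of order $s^{-1-\alpha}$ near zero, so $E[e^{-zT_\gamma^\alpha}]\le e^{-C'z^\alpha}$ for some $C'>0$ and all large $z$. The convex function $e^{-zx}$ therefore violates the ordering when $z$ is large.
\end{proof}

\section{Conclusions}

For convex functions of the total mass, and for directionally convex functions of the row sums, the Paisley--Carin approximation gives lower bounds that improve with every added atom. This holds both before and after a feature matrix is observed. With one atom in each cell of a partition, the approximation can be realized as a martingale that converges almost surely to the beta process, even when the concentration varies. The martingale kernels come from Strassen's theorem, so this is an existence result. We do not know a closed form for them that would be convenient for simulation.

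\appendix
\section{Convex Orders and Majorization}

The following facts can be found in M\"uller \& Stoyan (2002) and Marshall et al.\ (2011).

For integrable random variables, $X\cx Y$ means that $E[\phi(X)]\le E[\phi(Y)]$ for all convex $\phi$. Equivalently, $E[X]=E[Y]$ and $E[(X-u)_+]\le E[(Y-u)_+]$ for all real $u$. The theorem of Strassen (1965) states that a finite or infinite sequence of laws on $\R$ with finite means increases in this order if and only if it is the sequence of marginals of a martingale.

A function $\phi$ on $\mathbb{Z}_+^N$ is \emph{directionally convex} if $w\mapsto\phi(w+z)-\phi(w)$ is coordinatewise nondecreasing for every $z\in\mathbb{Z}_+^N$. Examples are monomials and convex functions of $\sum\lambda_jw_j$ with all $\lambda_j\ge0$. We write $R\dcx R'$ if $E[\phi(R)]\le E[\phi(R')]$ for all such $\phi$ of at most exponential growth. All vectors in this paper have finite exponential moments of every order. Both orders are preserved by adding an independent summand to each side, as is seen by conditioning on it.

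A vector $\bt$ \emph{majorizes} $\bs$ if they have the same sum and, for each $j$, the sum of the $j$ largest coordinates of $\bt$ is at least that of $\bs$. In this case $\bs$ can be reached from $\bt$ by permutations and finitely many steps, each of which moves two coordinates toward each other and preserves their sum.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al Labadi, L. \& Zarepour, M. (2014). On approximations of the beta process in latent feature models. arXiv:1411.3434.

Barbour, A. D. \& Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95.

Barnard, R. W., Gordy, M. B. \& Richards, K. C. (2009). A note on Tur\'an type and mean inequalities for the Kummer function. \emph{J. Math. Anal. Appl.} 349.

Ben-Hamou, A., Peres, Y. \& Salez, J. (2018). Weighted sampling without replacement. \emph{Braz. J. Probab. Stat.} 32.

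Campbell, T., Huggins, J. H., How, J. P. \& Broderick, T. (2019). Truncated random measures. \emph{Bernoulli} 25.

Chen, L. H. Y., Goldstein, L. \& Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Damien, P., Laud, P. W. \& Smith, A. F. M. (1995). Approximate random variate generation from infinitely divisible distributions with applications to Bayesian inference. \emph{J. R. Stat. Soc. B} 57.

D\"obler, C. (2015). Stein's method of exchangeable pairs for the beta distribution and generalizations. \emph{Electron. J. Probab.} 20.

Gleser, L. J. (1975). On the distribution of the number of successes in independent trials. \emph{Ann. Probab.} 3.

Goldstein, L. \& Reinert, G. (2013). Stein's method for the beta distribution and the P\'olya--Eggenberger urn. \emph{J. Appl. Probab.} 50.

Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18.

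Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27.

Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

Karlin, S. \& Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13.

Karp, D. \& Sitnik, S. M. (2010). Log-convexity and log-concavity of hypergeometric-like functions. \emph{J. Math. Anal. Appl.} 364. arXiv:0902.3073.

Komisarski, A. \& Rajba, T. (2018). Convex order for convolution polynomials of Borel measures. arXiv:1811.03827.

Lee, J. (2007). Sampling methods of neutral to the right processes. \emph{J. Comput. Graph. Statist.} 16.

Lee, J. \& Kim, Y. (2004). A new algorithm to generate beta processes. \emph{Comput. Statist. Data Anal.} 47.

Lee, J., Miscouridou, X. \& Caron, F. (2019). A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.

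Letac, G. \& Piccioni, M. (2018). Dirichlet curves, convex order and Cauchy distribution. \emph{Bernoulli} 24.

Marshall, A. W., Olkin, I. \& Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.

M\"uller, A. \& Stoyan, D. (2002). \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.

Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. \& Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.

Paisley, J. \& Carin, L. (2009). Nonparametric factor analysis with beta process priors. \emph{ICML}.

Perrault, P., Belomestny, D., M\'enard, P., Moulines, \'E., Naumov, A., Tiapkin, D. \& Valko, M. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621.

Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Springer.

Roy, D. M. (2014). The continuum-of-urns scheme, generalized beta and Indian buffet processes, and hierarchies thereof. arXiv:1501.00208.

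Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4.

Shanthikumar, J. G. \& Yao, D. D. (1991). Bivariate characterization of some stochastic order relations. \emph{Adv. Appl. Probab.} 23.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36.

Teh, Y. W. \& G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. \emph{NIPS}.

Thibaux, R. \& Jordan, M. I. (2007). Hierarchical beta processes and the Indian buffet process. \emph{AISTATS}.

\endgroup
\end{document}
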